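# When equal splitting is optimal: approximation thresholds for single-source k-splittable flows and lower path flow bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Baier, Köhler and Skutella approximate a minimum-congestion flow with at most κ paths per commodity by cutting each demand into equal portions, which costs a factor of up to 2. Białoń tried to avoid this loss and added lower bounds on path flows to the model. We prove that the loss is unavoidable unless P = NP, even in a class of instances where the portions can be routed optimally in polynomial time. For directed networks with a common source and equal demands, the best polynomial-time approximation factor is exactly $2-1/\kappa$, for every κ. More generally, if the algorithm may use ℓ paths per commodity and is compared with the κ-path optimum, the best factor is exactly $1+(\kappa-1)/\ell$. Both results hold already in acyclic networks. For a common source and a common lower path flow bound, with no separate limit on the number of paths, we find three further thresholds: 2 for congestion, 3/2 for the congestion of a single commodity, and $1+\ln 2$ for throughput. Equal splitting attains all of them.

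**Keywords** k-Splittable flow · Lower path flow bound · Congestion · Hardness of approximation

## 1 Introduction

### 1.1 Problem

An operator who spreads a traffic demand over several paths meets two restrictions. Devices can maintain only a few paths, say κ per commodity. Each path must also be wide enough for one connection, so its flow may not fall below some bound φ. Białoń [3] combined both restrictions in a minimum-congestion problem arising in a software-defined network.

The standard way to handle the first restriction [2] is to cut every demand into equal portions and route each portion on one path. This can nearly double the congestion. The method of [3] was designed to avoid that loss by adapting the portions to the network. Its analysis asks how much a network must be oversized for an algorithm to find a solution that overloads no link.

Three questions remain from that work. Can adapting the portions improve the guarantee of equal splitting? How much does the guarantee improve with additional paths? What does the lower bound cost?

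In general directed networks these effects are hidden by the $\Omega(\log|V|/\log\log|V|)$ hardness of routing itself [4]. We therefore study commodities with a common source. Portions of one size can then be routed optimally with maximum flow computations, so any remaining hardness comes from the choice and interaction of different sizes.

### 1.2 Related work

Baier et al. [2] introduced κ-splittable flows and proved the factor 2 for equal splitting. They also showed that for one commodity and κ = 2, a factor below 3/2 is NP-hard to achieve. Koch et al. [9] proved a lower bound of 6/5 for one commodity and every fixed κ ≥ 2. For single-source unsplittable flows with unequal demands, Skutella [15] gave the lower bound $(1+\sqrt5)/2$.

Another line of work rounds a fractional single-source flow to one path per commodity [5] or to a few paths [10, 13]. The error contains an additive term proportional to the largest demand. We instead compare with the κ-splittable optimum, and we allow links much thinner than a demand.

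Lower bounds on *link* flows were studied by Thielen and Westphal [16]. The bound on *path* flows comes from [3], and we use only the model of that paper. In particular, we do not use its $O(\sqrt{\log m})$ guarantee, whose proof drops the number of small commodities in the final tail estimate.

The work closest to our throughput result is that of Naves, Sonnerat and Vetta [11]. They maximize the flow carried by at most κ link-disjoint paths and obtain the threshold $\Theta(\log\kappa)$. We borrow their ideas of trying one common path flow and of using harmonically graded capacities. Their reductions, like those of Shepherd and Vetta [14], are built from two-disjoint-paths problems, which are easy in acyclic networks. For acyclic networks we combine the parallel-branch gadget of Even, Itai and Shamir [6] with Label Cover.

### 1.3 Contribution of this work

We determine the best polynomial-time factor, assuming P ≠ NP, in the four cases below. In all of them the network is directed and the commodities share the source and the bound φ.

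| Case | Goal | Restrictions | Best factor |
|---|---|---|---|
| A | Congestion with ℓ paths, against the κ-path optimum | All demands equal 1; $0\le\phi\le 1/\max\{\kappa,2\ell-2\}$ | $\min\{1+\frac{\kappa-1}{\ell},\ \frac1{\ell\phi}\}$ |
| B | Congestion | Demands in $[\phi,\Delta\phi]$; $1\le\Delta\le2\kappa$ | $\min\{\Delta,2\}$ |
| C | Congestion | One commodity, with demand below $(\kappa+1)\phi$; κ ≥ 2 | $3/2$ |
| D | Throughput | φ > 0; any number of paths | $1+\ln 2$ |

Here $1/0=\infty$. The hardness results in cases A, B and D hold for acyclic networks.

Our main result is the hardness in case A (Theorem 3). For ℓ = κ and φ = 0, it shows that the factor $2-1/\kappa$ of equal splitting cannot be improved by any polynomial-time method. We know of no earlier matching bounds for κ ≥ 3. The algorithmic half of case A is essentially the argument of [2].

The reduction is a cascade of gadgets with slowly growing capacities. Some path of one distinguished commodity must carry at least $1/\ell$. In a negative instance, such a path causes an overload wherever it enters the cascade, even if all other commodities are split arbitrarily.

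Section 2 defines the problems. Section 3 gives the algorithms and Sect. 4 their guarantees. Section 5 proves that the guarantees are optimal, and Sect. 6 lists what remains open.

## 2 Problem formulation

We are given a directed graph $G=(V,E)$ with $m=|E|$ links of capacities $c_e>0$. Parallel links are allowed, since they can be subdivided. The remaining data are:

- a source $s$;
- commodities $k=1,\dots,K$ with demands $D(k)>0$ and sinks $t(k)\ne s$, which are reachable from $s$ and need not be distinct;
- a lower path flow bound φ, with $0\le\phi\le D(k)$ for all $k$;
- a positive integer κ.

All numbers are rational.

A *routing* gives each commodity $k$ a list of $s$–$t(k)$ paths $p^k_1,\dots,p^k_{\eta_k}$, possibly with repetitions, and positive flows $f^k_i$ summing to $D(k)$. Its *congestion* is

$$\xi=\max_{e\in E}\ \frac1{c_e}\sum_{k,i:\ e\text{ on }p^k_i}f^k_i .$$

It is a *(κ, φ)-routing* if $\eta_k\le\kappa$ and $f^k_i\ge\phi$ for all $k,i$. The single-source version of the problem of [3] is:

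**(P)** Minimize ξ over all (κ, φ)-routings.

We denote its optimal value by $\xi^*(\kappa,\phi)$. For φ > 0 we also consider the throughput version:

**(T)** Choose any number of paths, each with flow at least φ, so that the congestion is at most 1 and commodity $k$ receives at most $D(k)$. Maximize the total flow.

A factor ρ for (T) means a total flow of at least $1/\rho$ times the optimum.

*Remark 1* Let φ > 0. A path with flow $f\ge\phi$ can be replaced by $\lfloor f/\phi\rfloor$ copies of itself with equal flows. These flows lie in $[\phi,2\phi)$, and no link load changes. In particular, $\lfloor f/\phi\rfloor>f/(2\phi)$.

## 3 Solution method

### 3.1 General scheme

**Algorithm 1** Equal splitting, for given positive integers $\ell_1,\dots,\ell_K$.

1. Find an integer flow $(\psi_e)$ that delivers $\ell_k$ units from $s$ to $t(k)$ for every $k$ and minimizes $\nu=\max_e\psi_e/c_e$.
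2. Decompose it into unit paths, $\ell_k$ of them for commodity $k$, and discard any cycles.
3. Give each path of commodity $k$ the flow $D(k)/\ell_k$.

### 3.2 Solving the integer subproblem

Add a node $t$ and, for each $k$, a link from $t(k)$ to $t$ of capacity $\ell_k$. A value ν is attainable exactly when a maximum flow saturates these links, with capacities $\lfloor\nu c_e\rfloor$ on the original links.

Some optimal flow has no cycles. Hence the optimal ν equals $i/c_e$ for some link $e$ and some integer $1\le i\le\sum_k\ell_k$. A binary search over $i$ for each $e$ solves Step 1 exactly.

### 3.3 Choosing the number of portions

- In case A, take $\ell_k=\ell$.
- In case B, take $\ell_k=\lceil D(k)/(2\phi)\rceil$.
- In case C, write $D=D(1)$, try $\ell_1=1,\dots,\min\{\lfloor D/\phi\rfloor,2m\}$, and keep the best result.

### 3.4 A modification for throughput

For (T), give the added links the capacities $D(k)$. This produces a single-commodity instance with $m'=m+K$ links. Let $N(\delta)$ be its maximum flow value under the capacities $\lfloor c_e/\delta\rfloor$.

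**Algorithm 2** Equal path flows for (T).

1. Take as candidates φ and all numbers $c_e/i\ge\phi$, where $e$ is one of the $m'$ links and $i\in\{1,\dots,2m'\}$.
2. Choose a candidate δ maximizing $\delta N(\delta)$.
3. Decompose an integer flow of value $N(\delta)$ into unit paths and give each the flow δ.

### 3.5 Run time

One run of Algorithm 1 needs $O(m\log(1+\sum_k\ell_k))$ maximum flow computations, and Algorithm 2 needs $O(m'^2)$. We store equal paths once, with their multiplicities, so a decomposition contains at most $m+K$ paths. All the methods are therefore polynomial in the binary input length.

## 4 Solution quality

The congestion guarantees rest on one counting argument, which goes back to [2].

**Lemma 1** *Suppose that some routing of congestion ξ and some δ > 0 satisfy*

$$\sum_{i}\lfloor f^k_i/\delta\rfloor\ge\ell_k\quad\text{for all }k. \tag{1}$$

*Then Algorithm 1 returns a routing of congestion at most $(\xi/\delta)\max_k D(k)/\ell_k$.*

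*Proof* Take $\lfloor f^k_i/\delta\rfloor$ unit copies of each path $p^k_i$, and keep $\ell_k$ copies for commodity $k$. At most $\xi c_e/\delta$ copies use link $e$. Thus Step 1 finds $\nu\le\xi/\delta$, and Step 3 gives the claim. □

For case A, put

$$\delta_A=\max\Big\{\phi,\frac1{\kappa+\ell-1}\Big\},\qquad \rho_A=\frac1{\ell\delta_A}=\min\Big\{1+\frac{\kappa-1}{\ell},\frac1{\ell\phi}\Big\}. \tag{2}$$

**Theorem 1** *For a common source and a common bound φ, the methods of Sect. 3 have the following guarantees.*

- *(A) If all demands equal 1 and $\phi\le1/\max\{\kappa,2\ell-2\}$, they return an (ℓ, φ)-routing of congestion at most $\rho_A\,\xi^*(\kappa,\phi)$.*
- *(B) If all demands lie in $[\phi,\Delta\phi]$ with $\Delta\le2\kappa$, they solve (P) within the factor $\min\{\Delta,2\}$.*
- *(C) If $K=1$ and $D<(\kappa+1)\phi$, they solve (P) within the factor 3/2.*
- *(D) They solve (T) within the factor $1+\ln2$.*

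*Proof* We take the cases in order.

**Case A.** The assumption on φ gives $1/\ell\ge\phi$, so the output is an (ℓ, φ)-routing. We check (1) for an optimal (κ, φ)-routing and $\delta=\delta_A$.

If $\delta_A=1/(\kappa+\ell-1)$, the sum in (1) exceeds $1/\delta_A-\kappa=\ell-1$. If $\delta_A=\phi$, Remark 1 shows that it exceeds $1/(2\phi)\ge\ell-1$. The sum is an integer, so it is at least ℓ, and Lemma 1 applies.

**Case B.** We have $\ell_k\le\kappa$. If $D(k)\le2\phi$, the only portion is $D(k)$. Otherwise $\ell_k<D(k)/(2\phi)+1<D(k)/\phi$. Every portion therefore lies between φ and $\min\{\Delta,2\}\phi$.

For an optimal routing and δ = φ, the sum in (1) is an integer greater than $D(k)/(2\phi)$, by Remark 1. Lemma 1 applies again.

**Case C.** Scale so that φ = 1, and let $n=\lfloor D\rfloor\le\kappa$. Every value tried yields a (κ, φ)-routing.

Suppose first that $n\ge2m$. Decompose the link flows of an optimal routing into at most $m$ paths, ignoring the lower bound. For $\delta=D/(3m)$ the sum in (1) exceeds $2m$. Thus $\ell_1=2m$ gives the factor 3/2.

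Now let $n<2m$, so that all values $1,\dots,n$ are tried. By Remark 1, an optimal routing can be written with flows $2>f_1\ge\dots\ge f_\eta\ge1$, where $\eta\le n$. Put

$$Z=\frac{2D}3,\qquad M(j)=\sum_{i=1}^\eta\Big\lfloor\frac{f_i}{Z/j}\Big\rfloor .$$

By Lemma 1 it suffices to find $j\le n$ with $M(j)\ge j$. For η = 1 we can take $j=1$. Assume that η ≥ 2 and that no such $j$ exists.

From $M(\eta)<\eta$ we get $1\le f_\eta<Z/\eta$. Hence $3\eta<2D<2n+2$. With $r=\lfloor\eta/2\rfloor\ge1$, this gives $\eta+r\le n$. We claim that

$$f_i<\frac{2Z}{\eta+i}\qquad\text{for }i=1,\dots,r. \tag{3}$$

If $Z/(\eta+i)\ge1$, this follows from $f_i<2$. Otherwise every term of $M(\eta+i)$ is at least 1. If (3) failed, the first $i$ terms would be at least 2, giving $M(\eta+i)\ge\eta+i$. This proves (3).

For $i>r$ we use $f_i\le f_r$. Summing, and using the convexity of $1/x$, we obtain

$$\frac32=\frac DZ<\sum_{i=1}^r\frac2{\eta+i}+\frac{2(\eta-r)}{\eta+r}\le\frac r{\eta+1}+\frac r{\eta+r}+\frac{2(\eta-r)}{\eta+r}.$$

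For $\eta=2r$ the right side is $1+r/(2r+1)<3/2$. For $\eta=2r+1$ it is

$$\frac32-\frac1{2r+2}+\frac1{3r+1}\le\frac32 .$$

Both are contradictions.

**Case D.** Let ALG and OPT be the computed and the optimal throughput. A minimum cut for the capacities $\lfloor c_e/\phi\rfloor$ shows that $\mathrm{OPT}\le\phi(N(\phi)+m')$. If $N(\phi)\ge2m'$, this gives $\mathrm{OPT}\le\frac32\mathrm{ALG}$, which suffices.

Assume $N(\phi)<2m'$. Take any δ ≥ φ with $N(\delta)>0$, and let δ′ be the least candidate with δ′ ≥ δ. The numbers $\min\{\lfloor c_e/\delta\rfloor,2m'\}$ do not change when δ is replaced by δ′. A cycle-free flow of value below $2m'$ uses less than $2m'$ on every link, so $N(\delta')=N(\delta)$. Consequently $\delta N(\delta)\le\mathrm{ALG}$ for every real δ ≥ φ.

Write an optimal solution with all flows in $[\phi,2\phi)$, and let $n(\delta)$ count its paths with flow at least δ. Then $n(\delta)\le N(\delta)$, and

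$$\mathrm{OPT}=\phi\,n(\phi)+\int_\phi^{2\phi}n(\delta)\,d\delta\le\mathrm{ALG}\Big(1+\int_\phi^{2\phi}\frac{d\delta}\delta\Big)=(1+\ln2)\,\mathrm{ALG}.\qquad\square$$

## 5 Optimality of the guarantees

### 5.1 Label Cover and conflicts

A Label Cover instance consists of a simple bipartite graph with sides $X,Y$ and a nonempty edge set $F$, a set of labels $\{1,\dots,A\}$, and a map $\pi_{xy}$ from labels to labels for each $xy\in F$. A labeling σ of the vertices *satisfies* $xy$ if $\pi_{xy}(\sigma(x))=\sigma(y)$. We use the following consequence of the PCP and parallel repetition theorems [1, 12].

**Theorem 2** *For every γ ∈ (0, 1) there is a constant $A\ge2$ for which it is NP-hard to distinguish* positive *instances, where some labeling satisfies all edges, from* negative *instances, where no labeling satisfies more than $\gamma|F|$ edges.*

Fix a positive integer $b$. A *conflict* is a set of $b+1$ vertex–label pairs $(x_0,a_0),\dots,(x_b,a_b)$ with the following property: the $x_i\in X$ are distinct and have a common neighbor $y$ for which the labels $\pi_{x_iy}(a_i)$ are pairwise different. There are polynomially many conflicts. A labeling σ *selects* the pair $(x,a)$ if $\sigma(x)=a$.

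The next lemma is a standard use of disagreement among many provers, in the spirit of [7].

**Lemma 2** *Let $\gamma<1/b$. In a positive instance, some labeling of $X$ selects at most one pair from each conflict. In a negative instance, every labeling of $X$ selects all pairs of some conflict.*

*Proof* Under a labeling that satisfies all edges, the labels of all neighbors of $y$ map to $\sigma(y)$. This proves the first claim.

Suppose that a labeling σ of $X$ selects no whole conflict. Then, for each $y$, the values $\pi_{xy}(\sigma(x))$ over its neighbors include at most $b$ different labels. Giving each $y$ the most frequent one satisfies at least $|F|/b>\gamma|F|$ edges. So the instance is not negative. □

### 5.2 The cascade

The idea is easiest to see in case A. Consider a unit demand that has $\kappa-1$ routes of capacity $d$ and one route of capacity $1-(\kappa-1)d$. At congestion ρ, the first $\kappa-1$ routes have average spare room at most $(\rho-1)/(\kappa-1)$. This bound does not depend on $d$, and it is less than $1/\ell$ exactly when $\rho<1+(\kappa-1)/\ell$.

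A foreign path with flow $1/\ell$ thus cannot cross all these routes. It could instead reach the crossings through one of the routes themselves. We prevent this by protecting each route in the same way, with a slightly smaller $d$, until the routes are too thin to carry the foreign path.

**Lemma 3** *Fix positive integers $h,q,T$ and rationals $\rho\ge1$, $\tau>0$, $0<d_0\le\dots\le d_T$ and $D_j\ge hd_j$ for $0\le j<T$. Put*

$$g_j=\frac{D_j-\rho\,(D_j-hd_j)}h,$$

*and assume that*

$$\tau>\rho d_0,\qquad \tau+g_j>\rho d_{j+1}\quad\text{for }0\le j<T. \tag{4}$$

*For a suitable γ > 0, a Label Cover instance can be transformed in polynomial time into an acyclic single-source network. It has one* leading *commodity, of demand $qd_T$. Every other commodity has a* type *$j<T$ and demand $D_j$. Moreover:*

*(i) In a positive instance there is a routing of congestion at most 1 of the following form. The leading commodity uses $q$ paths with flow $d_T$. A commodity of type $j$ uses $h$ paths with flow $d_j$ and, if $D_j>hd_j$, one further path.*

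*(ii) In a negative instance, every routing in which some path of the leading commodity carries at least τ has congestion greater than ρ.*

*Proof* The inequalities (4) are strict, so we can fix a multiple $b$ of $h$ such that

$$\tau+\frac b{b+1}\,g_j>\rho d_{j+1}\quad\text{for }0\le j<T. \tag{5}$$

Take $\gamma<1/b$. The proof has three steps.

**1. Construction.** We define a *lane of level $j$* recursively. It is a network containing $s$ and an *exit* node, together with its own commodities. The exit has no outgoing link within the lane. Different copies of lanes share only $s$, apart from the identifications specified below.

A lane of level 0 is one link of capacity $d_0$ from $s$ to the exit. It has no commodities. A lane of level $j+1$ has three parts.

- *The row.* This is a series of $|X|$ sections leading from $s$ to the exit, one for each $x\in X$. The section of $x$ consists of $A$ parallel, internally disjoint paths, called the *branches* $(x,a)$. If $(x,a)$ belongs to $r$ conflicts, its branch has $2r+1$ links. The even-numbered links are *marked*, one for each of those conflicts. Thus each conflict owns $b+1$ marked links. All links of the row have capacity $d_{j+1}$.
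- *The feeders.* For each marked link $e$, add a new lane of level $j$ and identify its exit with the tail of $e$.
- *The sinks.* For each conflict $Q$, add a node $z_Q$ and $b/h$ commodities of type $j$ with sink $z_Q$. Join the head of each marked link of $Q$ to $z_Q$ by a link of capacity $d_j$. If $D_j>hd_j$, also add a *direct link* from $s$ to $z_Q$ of capacity $(b/h)(D_j-hd_j)$.

The whole network consists of $q$ lanes of level $T$. Their exits are identified and form the sink of the leading commodity.

No link enters $s$ or leaves a node $z_Q$. All other links move forward in a row, and the only passage between rows leads from a feeder to its parent. Hence the network is acyclic. Each lane has polynomially many feeders and the depth $T$ is constant, so the size is polynomial.

**2. Positive instances.** Let σ be the labeling from Lemma 2. Define the *through path* of a lane as the path from $s$ to its exit along the branches selected by σ. At level 0 it is the single link. Send $d_T$ units of the leading commodity along the through path of each lane of level $T$.

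Consider any lane of level $j+1$ and any conflict $Q$. At least $b$ marked links of $Q$ lie off the through path of this lane. Choose $b$ of them. For each chosen link $e$, send $d_j$ along the through path of its feeder, then over $e$, and then to $z_Q$. Give $h$ of these paths to each of the $b/h$ commodities at $z_Q$. Send the rest of their demands over the direct link, which this saturates exactly.

Each through path is used at most once, and the chosen marked links lie on no through path. So every link other than a direct link carries at most one path, whose flow fits its capacity. This proves (i).

**3. Negative instances.** Suppose that a routing has congestion at most ρ, and that a path $p$ of the leading commodity carries at least τ.

The first link of $p$ is not a direct link, because the nodes $z_Q$ are dead ends. It is not a lane of level 0, because $\tau>\rho d_0$. So it is a first link of the row of some lane, of level $j+1$ say.

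Before the exit, the only links leaving this row lead to dead ends. Therefore $p$ traverses the whole row, and its branches define a labeling of $X$. By Lemma 2, $p$ contains all $b+1$ marked links of some conflict $Q$ in this row.

The commodities at $z_Q$ have total demand $(b/h)D_j$. At most $\rho(b/h)(D_j-hd_j)$ of it uses the direct link. The remainder, at least $bg_j$, crosses marked links of $Q$, since the head of a marked link has no other incoming link. One of these links thus carries at least $bg_j/(b+1)$ in addition to the flow of $p$. By (5) its load exceeds $\rho d_{j+1}$, a contradiction. □

### 5.3 Congestion

We can now prove the main result.

**Theorem 3** *Fix positive integers κ and ℓ, a rational φ with $0\le\phi\le1/\max\{\kappa,2\ell-2\}$, and a number ρ with $1\le\rho<\rho_A$. Unless P = NP, no polynomial-time algorithm finds an (ℓ, 0)-routing of congestion at most $\rho\,\xi^*(\kappa,\phi)$ in every acyclic single-source instance with unit demands.*

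Note that the algorithm is even allowed to ignore the lower bound.

*Proof* By increasing ρ slightly we may assume it is rational. Since $\rho_A>1$, we have κ ≥ 2. We also have $\phi\le\delta_A\le1/\kappa$. Apply Lemma 3 with

$$h=\kappa-1,\qquad q=\kappa,\qquad \tau=1/\ell,\qquad D_j=1,$$

and with $d_0,\dots,d_T$ equally spaced from $\delta_A$ to $1/\kappa$. All demands then equal 1.

The first inequality in (4) is just $\rho<\rho_A$. For the others, note that $g_j=\rho d_j-(\rho-1)/(\kappa-1)$. They therefore read

$$\rho\,(d_{j+1}-d_j)<\frac1\ell-\frac{\rho-1}{\kappa-1}.$$

The right side is positive because $\rho<1+(\kappa-1)/\ell$. The left side is at most $\rho/T$. So (4) holds for a sufficiently large constant $T$.

In a positive instance, the routing in (i) uses κ paths per commodity. Their flows are $d_j\ge\phi$ or $1-(\kappa-1)d_j\ge1/\kappa\ge\phi$. Hence $\xi^*(\kappa,\phi)\le1$, and the supposed algorithm returns congestion at most ρ.

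In any (ℓ, 0)-routing, some path of the leading commodity carries at least $1/\ell$. In a negative instance the congestion therefore exceeds ρ, by (ii). The algorithm would thus distinguish the two cases of Theorem 2. □

**Corollary 1** *Assume P ≠ NP. Consider directed single-source instances with equal demands, φ = 0 and fixed κ.*

1. *The best polynomial-time approximation factor for (P) is $2-1/\kappa$.*
2. *For fixed ℓ and ε > 0, congestion at most $(1+\varepsilon)\xi^*(\kappa,0)$ can be guaranteed in polynomial time with ℓ paths per commodity if and only if $\ell\ge(\kappa-1)/\varepsilon$.*
3. *For fixed ℓ, the largest α ≤ 1 such that $\xi^*(\kappa,0)\le\alpha$ always lets us find, in polynomial time, an ℓ-path routing that overloads no link is $\alpha=\ell/(\kappa+\ell-1)$.*

*Proof* Combine Theorems 1(A) and 3. For the last claim, given a larger α, take $\rho=1/\alpha$ in the reduction and multiply all capacities by ρ. □

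The same cascade settles case B.

**Theorem 4** *Fix κ ≥ 1, Δ > 1 and $1\le\rho<\min\{\Delta,2\}$. It is NP-hard to approximate (P) within ρ in acyclic single-source instances with demands in $[\phi,\Delta\phi]$.*

*Proof* We may assume that ρ is rational. Let φ = 1 and choose a rational τ with $\rho<\tau<\min\{\Delta,2\}$. Apply Lemma 3 with $h=q=1$, with $d_0,\dots,d_T$ equally spaced from 1 to τ, and with $D_j=d_j$. Then $g_j=d_j$ and $\tau>\rho d_0$.

Choose $T$ so that the spacing θ is less than $2-\rho$. Since $1\le d_{j+1}\le\tau$,

$$\tau+g_j\ge2d_{j+1}-\theta>\rho d_{j+1},$$

so (4) holds.

In a positive instance, (i) gives a (1, φ)-routing of congestion at most 1. The leading commodity has demand $\tau<2\phi$, so every feasible solution sends it on a single path. In a negative instance, (ii) then gives congestion greater than ρ. □

For case C, the two-path reduction of [2] needs only a small change.

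**Theorem 5** *Fix κ ≥ 2 and $1\le\rho<3/2$. It is NP-hard to approximate (P) within ρ in general directed networks with one commodity and $D<3\phi$.*

*Proof* It is NP-complete to decide whether a directed graph $H$ contains link-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [8]. Choose a rational $w\in(1,2)$ with $(1+w)/2>\rho$, and put φ = 1 and $D=1+w$. Give capacity $w$ to the links of $H$ and to new links $(s,s_1)$ and $(t_1,t)$. Give capacity 1 to new links $(s,s_2)$ and $(t_2,t)$.

If the disjoint paths exist, flows $w$ and 1 give congestion 1.

Conversely, take a feasible routing of congestion below $D/2$. It has at most two paths, because $D<3$. No link carries all of $D$, because $w<2$. So there are exactly two paths and they are link-disjoint. The heavier one carries at least $D/2$ and must avoid the unit links, so it runs through $s_1$ and $t_1$. The other one then runs through $s_2$ and $t_2$. □

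### 5.4 Throughput

**Theorem 6** *For every $1\le\rho<1+\ln2$, it is NP-hard to approximate (T) within ρ, even for one commodity in an acyclic network.*

*Proof* Fix a rational γ ∈ (0, 1) with $\rho(1+2\gamma)<1+\ln2$, and take an instance from Theorem 2. Let $T$ be a large multiple of $|F|$, specified in Step 4, and let $R=T/|F|$. Put φ = 1, $D=4T$ and

$$w_i=\frac{2T}{\max\{i,T+1\}}\qquad(i=1,\dots,2T).$$

Thus $2>w_1=\dots=w_{T+1}>\dots>w_{2T}=1$.

**1. A crossing.** This gadget has a row and two further terminals $o,o'$. The row consists of an *entry link*, a series of sections, and an *exit link*. There is one section for each vertex of $X\cup Y$, with one branch for each label. Order the branches by section and then by label.

For each edge $xy\in F$ and label $a$, there is a *block*. Its *forbidden branches* are $(x,a')$ for $a'\ne a$ and $(y,a')$ for $a'\ne\pi_{xy}(a)$. On each forbidden branch the block owns a *segment* of $2R-1$ consecutive links, of which the $R$ odd-numbered ones are marked.

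A branch consists of its segments, separated, preceded and followed by single links called *joints*. A branch without segments is one joint. The number $J$ of joints in a crossing does not depend on $R$.

Each block has $R$ *strands* from $o$ to $o'$. The $i$-th strand traverses the $i$-th marked link of each segment of the block, in the order of the branches. New *narrow* links join $o$ to the first of these marked links, each one to the next, and the last one to $o'$. All links respect the order of branches, so the crossing is acyclic.

**2. The network.** Connect *stages* $j=T+1,\dots,2T$ in series from $s$ to the sink. Stage $2T$ consists of $2T$ parallel links of capacity $w_1$.

Stage $j<2T$ consists of $j$ crossings. Their rows run in parallel from the first node $o_0$ of the stage to its last node $o_j$. Their strands run in series: crossing $i$ has the terminals $o_{i-1}$ and $o_i$. Row links have capacity $w_1$, and the narrow links of stage $j$ have capacity $w_{j+1}$. The network is acyclic.

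**3. Positive instances.** Let σ satisfy all edges. We route $2T$ link-disjoint paths with flows $w_1,\dots,w_{2T}$.

In stage $j<2T$, the first $j$ paths follow the $j$ rows along the branches selected by σ. In each crossing, the blocks $(xy,\sigma(x))$ supply $|F|R=T$ link-disjoint strands that avoid these branches. They accommodate the remaining $2T-j<T$ paths, whose flows are at most $w_{j+1}$. In the last stage each path takes its own link. The throughput is

$$\sum_iw_i=2T\Big(1+\sum_{i=T+2}^{2T}\frac1i\Big)\ge2T\Big(1+\ln\frac{2T+1}{T+2}\Big). \tag{6}$$

**4. Negative instances.** All capacities are below 2φ, so the paths of any solution are link-disjoint. Let $p$ be a heaviest path, with flow $f$. If $f=1$, the last stage limits the throughput to $2T$.

Otherwise $w_{j+1}<f\le w_j$ for some $T+1\le j<2T$. In stage $j$ the path $p$ cannot use a narrow link. It therefore follows the whole row of some crossing $i$ and defines a labeling σ of $X\cup Y$.

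We count the paths of the solution. Let $S$ consist of $o_0,\dots,o_{i-1}$ and the inner nodes of rows $1,\dots,i-1$ of this stage. Every path leaves $S$ through one of the following:

- the exit link of one of rows $1,\dots,i-1$;
- the entry link of one of rows $i,\dots,j$;
- the first link of a strand of crossing $i$.

The first two possibilities account for at most $j$ paths, including $p$. Of the other paths, at most $J$ use a joint of crossing $i$.

Any remaining path stays inside one block $(xy,a)$ from $o_{i-1}$ to $o_i$. It visits every segment of that block and uses a marked link in each. Since it is link-disjoint from $p$, no forbidden branch of the block lies on $p$. This means that $\sigma(x)=a$ and $\sigma(y)=\pi_{xy}(a)$. At most $\gamma|F|$ blocks have this property, and each has $R$ first links.

The solution therefore has at most $j+J+\gamma T$ paths. For $T\ge J/\gamma$, its throughput is at most

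$$w_j\,(j+J+\gamma T)\le2T+2(J+\gamma T)\le2T(1+2\gamma). \tag{7}$$

Let $T$ be the least multiple of $|F|$ that is at least $J/\gamma$ and makes the ratio of the bounds (6) and (7) exceed ρ. The second condition only requires $T$ to exceed a constant, so the network has polynomial size. □

## 6 Conclusions and further work

For a common source and equal demands, equal splitting gives the best worst-case guarantee available in polynomial time, unless P = NP. Without lower bounds this holds for every number of paths, and the necessary oversizing of the network is exactly $1+(\kappa-1)/\ell$. Equal splitting is also optimal in the three regimes of cases B–D, where the lower path flow bound is the only binding restriction on the split. Adapting the portions, as proposed in [3], may still help on typical instances, about which our theorems say nothing.

Several thresholds are not determined here. The cascade uses many commodities, so Theorem 3 does not settle the single-commodity κ-splittable problem. For arbitrary unequal demands with a binding κ, our hardness bounds remain valid, but we give no matching algorithm. Case A omits the bounds $\phi>1/(2\ell-2)$. Finally, the cascade relies on the sinks being dead ends, so undirected networks would need a different construction.

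## Appendix: List of the most important symbols

| Symbol | Meaning |
|---|---|
| $c_e$, $m$ | Capacity of link $e$; number of links |
| $D(k)$, $t(k)$ | Demand and sink of commodity $k$ |
| κ, ℓ | Paths per commodity in the reference and in the computed routing |
| φ | Common lower path flow bound |
| $\xi^*(\kappa,\phi)$ | Optimal value of (P) |
| $\delta_A$, $\rho_A$ | Quantities defined in (2) |
| $N(\delta)$ | Maximum number of paths that can each carry δ |
| $X,Y,F,\pi_{xy},\gamma$ | Label Cover instance and its soundness |
| $b+1$ | Size of a conflict |
| $d_j$ | Capacity of the row of a lane of level $j$ |
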